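# The Exact Approximation Threshold for Joint Observer and Noise Design Under Pointwise Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Kawano and Cao protect a linear function of the state of a stable Gaussian system by tuning an observer gain together with additive Gaussian noise. Privacy is measured by the pointwise maximal leakage (PML) of one steady-state release. We determine how far any efficient method for this design problem can go. Let the secret have dimension $r$, and let $q_j$ be the $(1-\delta)$-quantile of $\chi^2_j$. Suppose a method may spend the budget $\varepsilon'$ and must come within a factor $t$ of the least excess mean-square error of the $(\varepsilon,\delta)$-private designs, up to any given tolerance. We prove that this is possible in polynomial time if $\varepsilon'$ is above
$$\tfrac12q_r+\bigl(\varepsilon-\tfrac12q_1\bigr)_++\tfrac r2\log(1+1/t),$$
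and impossible if $\varepsilon'$ is below this value, unless P = NP. The algorithm keeps the Kalman gain and optimizes only the noise. The lower bound holds for every fixed $r,\varepsilon,\delta,t$, already for nilpotent plants with two sensors and binary-encoded data. In particular, no constant ratio is attainable at the original budget unless P = NP. Without any complexity assumption, the same threshold is the exact worst-case loss of observers relative to general linear filters.

**Index Terms:** Privacy, estimator design, pointwise maximal leakage, Kalman filter, hardness of approximation.

## I. Introduction

A state estimate sent to a monitoring center may disclose a variable that should stay secret. The designer can respond by adding noise or by detuning the estimator. Liu, Kawano and Cao [1] study both options under PML. They prove that the Kalman gain is the least private stable observer gain when no noise is added and the secret is a linear function of the estimated variable. They regard the joint design of gain and noise as intractable because it is nonconvex, and they relax it to a semidefinite program (SDP). The SDP outperforms a noisy Kalman filter in their simulation, but it is not compared with the optimal design.

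This paper asks how much of the benefit of tuning the gain a polynomial-time method can guarantee. In the worst case it can guarantee none, unless P = NP.

*Literature Review.* PML was introduced in [3] and characterized for Gaussian variables in [2]. Log-determinant programs for designing Gaussian privacy noise appear in [4] for mutual information, and our noise program has the same form. Our comparison between additive noise and an optimal design is in the spirit of the half-bit bound for dithered quantizers [5].

Static output feedback stabilization was recently proved NP-hard [6]–[9]. In particular, Löfberg [6] uses frequency separation to encode many constraints in the stability of one affinely parametrized polynomial. Lemma 4.3 below is an encoding of this kind, built from classical coefficient tests [10]–[12] and made robust to perturbations and polynomial multipliers. The stabilization results do not by themselves settle the present problem: here the plant is stable, every entry of the observer gain is free, and a feasible design is always at hand. We know of no earlier approximation guarantee or hardness result for the problem of [1].

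*Contributions.* Within the model of [1], we prove the following.

1. The Kalman gain with optimized noise comes within a factor $t$ of the optimal excess error at an explicit budget $\varepsilon^\sharp(t)$.
2. Unless P = NP, no polynomial-time joint design achieves this at any smaller budget. This remains true under the structural condition that makes the Kalman gain least private.
3. At the original budget, no constant approximation ratio is attainable unless P = NP. For $r\ge2$, neither is a ratio exponential in the state dimension.
4. Unconditionally, $\varepsilon^\sharp(t)$ is the least budget at which observers always come within a factor $t$ of the best linear Gaussian release.

*Organization.* Section II formulates the problem. Section III gives the guarantee for the Kalman gain, and Section IV the matching lower bound. Section V evaluates the threshold, and Section VI concludes. Proofs are in the appendices.

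*Notation.* The Euclidean and spectral norms are written $|\cdot|$. For a random vector, $\|X\|:=(\mathbb E|X|^2)^{1/2}$. The space $\mathcal P_d$ of real polynomials of degree less than $d$ is identified with $\mathbb R^d$ through coefficients. A polynomial is *Schur* (*Hurwitz*) if all its roots lie in the open unit disc (open left half-plane). Logarithms are natural, $c_+:=\max\{c,0\}$, and rational numbers are encoded in binary.

## II. Motivation and Problem Formulation

### A. Motivating Example

Let the state be scalar white noise of unit variance, measured almost perfectly, and let it be both the secret and the variable to be estimated. The zero gain has error $1$ and leaks nothing. The Kalman gain with release noise of variance $t$ has error close to $t$. By (4) below, it needs a budget close to $\frac12q_1+\frac12\log(1+1/t)$.

Tuning the gain can therefore do strictly better than adding noise. Here the good gain is obvious. In Section IV we build systems in which finding a gain that recovers any fixed part of this advantage is NP-hard.

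### B. System Model and Standing Assumptions

Following [1], consider
$$x_{k+1}=Ax_k+Bw_k,\qquad y_k=Cx_k+Dv_k,\tag{1}$$
where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, and $w,v$ are independent standard Gaussian white sequences. The secret is $\zeta_k=Fx_k\in\mathbb R^r$, and the variable to be estimated is $z_k=Hx_k\in\mathbb R^s$.

**Assumption 2.1.** The matrix $F$ has full row rank, $A$ is Schur stable, $(A,B)$ is controllable, and $DD^\top\succ0$. ◁

This is assumed throughout. A *design* is a pair $(K,\Xi)$ with $A_K:=A-KCA$ Schur stable and $\Xi\succeq0$. It produces
$$\hat x_k=A\hat x_{k-1}+K(y_k-CA\hat x_{k-1}),\qquad \hat z_k=H\hat x_k+\xi_k,\tag{2}$$
where $\xi_k\sim\mathcal N(0,\Xi)$ is white and independent of $(w,v)$. All processes are in steady state, and we often omit the time index.

Let $\Sigma_\infty:=\operatorname{Cov}(x)$. Let $K^{\rm KF}$, $\hat x^{\rm KF}$ and $P^{\rm KF}$ be the Kalman gain, estimate and posterior error covariance. The error of a design is $J(K,\Xi):=\|z-\hat z\|^2$, and $J_0:=J(K^{\rm KF},0)$. By orthogonality, the *excess error* is
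$$\mathcal E(K,\Xi):=J(K,\Xi)-J_0=\|H\hat x^{\rm KF}-\hat z\|^2.\tag{3}$$

### C. Pointwise Maximal Leakage Privacy

The PML of an outcome of $\hat z$ is the logarithm of the largest ratio of the posterior density of $\zeta$ to its prior density. A release is $(\varepsilon,\delta)$-PML private if this quantity is at most $\varepsilon$ with probability at least $1-\delta$.

Fix $\delta\in(0,1)$. Let $q_j$ be the $(1-\delta)$-quantile of $\chi^2_j$, so that $0=q_0<q_1<q_2<\cdots$. Put
$$\Sigma_\zeta:=\operatorname{Cov}(\zeta),\qquad \Gamma:=\operatorname{Cov}(\zeta\mid\hat z),\qquad \ell:=\operatorname{rank}\operatorname{Cov}(\zeta,\hat z).$$
Here $\Gamma\succeq FP^{\rm KF}F^\top\succ0$ by [1, Lemma 3.1]. By [2, Theorem 3.3] and [1, Lemma 3.2], the release is $(\varepsilon,\delta)$-PML private if and only if
$$\varepsilon\ge\tfrac12q_\ell+\mathcal I,\qquad \mathcal I:=\tfrac12\log\frac{\det\Sigma_\zeta}{\det\Gamma}.\tag{4}$$
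We then call it *$\varepsilon$-private*.

Formulas (3) and (4) also hold for any *linear release*, meaning a causal linear function of the measurements plus independent centered Gaussian noise. Let $\mathcal E^*(\varepsilon)$ and $\mathcal E^*_{\rm lin}(\varepsilon)$ be the infima of the excess error over $\varepsilon$-private designs and linear releases, respectively. Set $J^*(\varepsilon):=J_0+\mathcal E^*(\varepsilon)$. The design $(0,0)$ is $0$-private, so $\mathcal E^*_{\rm lin}\le\mathcal E^*<\infty$.

### D. Problem Formulation

**Definition 2.2.** Fix $r\ge1$, $\delta\in(0,1)$, $\varepsilon,\varepsilon'\ge0$ and $t>0$. An algorithm is *$(t,\varepsilon')$-competitive* if, given a rational system and a rational tolerance $\tau>0$, it returns a rational $\varepsilon'$-private design with
$$\mathcal E(K,\Xi)\le t\,\mathcal E^*(\varepsilon)+\tau.\tag{5}$$

**Problem 2.3.** For which $(t,\varepsilon')$ is there a competitive algorithm that runs in polynomial time? ◁

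The answer is governed by
$$\varepsilon^\sharp(t):=\tfrac12q_r+\bigl(\varepsilon-\tfrac12q_1\bigr)_++\tfrac r2\log\Bigl(1+\frac1t\Bigr).\tag{6}$$

## III. Privacy Guarantee of the Kalman Filter

We first show that independent noise can stand in for any linear modification of an estimate.

**Lemma 3.1.** Let $(\zeta,\hat z,\bar z)$ be centered and jointly Gaussian, with $\hat z,\bar z\in\mathbb R^s$. Let $t>0$, and let $\xi'\sim\mathcal N(0,t\operatorname{Cov}(\bar z-\hat z))$ be independent of them. Then
$$\operatorname{Cov}(\zeta\mid\bar z+\xi')\succeq\frac t{1+t}\operatorname{Cov}(\zeta\mid\hat z).$$

*Proof.* See Appendix A. ∎

This noise depends on the unknown competitor $\hat z$, but a convex program finds noise that is at least as good. With $Q:=\Sigma_\infty-P^{\rm KF}$, consider
$$\begin{aligned}\min_{\Xi\succeq0,\;Y\succ0}\ &\operatorname{tr}\Xi\\ \text{s.t. }&\begin{bmatrix}\Sigma_\zeta-Y&FQH^\top\\HQF^\top&HQH^\top+\Xi\end{bmatrix}\succeq0,\\&\log\det Y\ge\log\det\Sigma_\zeta+q_r-2\varepsilon^\sharp(t).\end{aligned}\tag{7}$$

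**Theorem 3.2.** Fix $r\ge1$, $\delta\in(0,1)$, $\varepsilon\ge0$ and $t>0$.

1. Program (7) has a minimizer $\Xi$. The design $(K^{\rm KF},\Xi)$ is $\varepsilon^\sharp(t)$-private, and its excess error is at most $t\,\mathcal E^*_{\rm lin}(\varepsilon)\le t\,\mathcal E^*(\varepsilon)$.
2. For every $\varepsilon'>\varepsilon^\sharp(t)$, there is a polynomial-time $(t,\varepsilon')$-competitive algorithm.

*Proof.* See Appendices A and B. ∎

For example, take a scalar secret and $\varepsilon\ge q_1/2$. With half a bit of extra budget, the Kalman gain is at least as accurate as every $\varepsilon$-private linear release.

**Remark 3.3.** The SDP of [1, Theorem 4.5] is not competitive for any $(t,\varepsilon')$. Take $A=0$, $B=C=D=I_2$, $F=[1\ \ 0]$ and $H=[0\ \ 1]$. The Kalman release is independent of the secret, so $\mathcal E^*(0)=0$. The SDP prescribes $\Xi\ge\beta_0|HK|^2$, where $\beta_0>0$ depends on the budget. Its excess error is therefore $2|HK-[0\ \ \tfrac12]|^2+\Xi\ge\beta_0/(4+2\beta_0)$. ◁

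## IV. Limitations of Joint Design

### A. The Lower Bound

Theorem 3.2 makes no use of the freedom in the gain. Our main result shows that its guarantee is nevertheless the best possible.

**Theorem 4.1.** Fix $r\ge1$, $\delta\in(0,1)$, $\varepsilon\ge0$, $t>0$ and $0\le\varepsilon'<\varepsilon^\sharp(t)$. Unless P = NP, there is no polynomial-time $(t,\varepsilon')$-competitive algorithm. This holds even for systems with $m=2$, $A$ nilpotent, and $F=LH$ for some matrix $L$. It also holds if (5) is replaced by $J(K,\Xi)\le tJ^*(\varepsilon)+\tau$.

Write $\varepsilon^\sharp(\infty):=\lim_{t\to\infty}\varepsilon^\sharp(t)$, and note that $\varepsilon^\sharp(\infty)\ge\varepsilon+\frac12(q_r-q_1)$.

**Corollary 4.2.** Assume P ≠ NP, and consider polynomial-time algorithms that always return $\varepsilon'$-private designs.

1. If $\varepsilon'\le\varepsilon^\sharp(\infty)$, none guarantees $J\le tJ^*(\varepsilon)$ for a constant $t$. This includes $\varepsilon'=\varepsilon$.
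2. If $\varepsilon'<\varepsilon^\sharp(\infty)$, none guarantees $J\le2^{n^c}J^*(\varepsilon)$ for a fixed integer $c\ge1$. This includes $\varepsilon'=\varepsilon$ when $r\ge2$.

Both statements are proved in Appendix F from the following construction.

### B. Construction of Hard Systems

We first encode satisfiability in the kernel of a matrix acting on polynomials.

**Lemma 4.3.** Fix $r\ge1$. From a 3-CNF formula $\Phi$, one can compute in polynomial time an integer $N>r$ and rational linear maps $\Pi:\mathcal P_N\to\mathbb R^N$ and $R:\mathcal P_N\to\mathcal P_r$ with the following properties.

1. If $\Phi$ is satisfiable, there is a Schur polynomial $\psi$ of degree $N-r$, with rational coefficients of polynomial bit length, such that $\Pi(u\psi)=0$ and $R(u\psi)=u$ for all $u\in\mathcal P_r$.
2. If $\Phi$ is unsatisfiable, then $|\Pi p|\ge1$ for every real monic Schur polynomial $p$ of degree $N-1$.

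*Proof.* See Appendix C. ∎

Let $\rho\ge1$ be an integer bound on $|\Pi|$ and $|R|$ of polynomial bit length, and set $\Omega:=(2^{N+3}\rho N)^N$. For a monic $\chi$ of degree $N$, let $S_\chi$ denote multiplication by the variable $\lambda$ modulo $\chi$ on $\mathcal P_N$. In the unsatisfiable case, every stable $S_\chi$ is observable through $\Pi$ with a uniform margin.

**Lemma 4.4.** If $\Phi$ is unsatisfiable, then for every real monic Schur $\chi$ of degree $N$ and every $g\in\mathcal P_N$,
$$|g|\le\Omega\max_{0\le i<N}|\Pi S_\chi^ig|.$$

*Proof.* See Appendix D. ∎

The plant consists of two shift registers, $(a^0,\dots,a^r)$ and $(b^0,\dots,b^N)$. The first is measured at its entrance and the second at its exit:
$$\begin{aligned}a^0_{k+1}&=w_{1,k},&a^i_{k+1}&=a^{i-1}_k\ \ (i\ge1),&y_{1,k}&=a^0_k+\sigma v_{1,k},\\ b^0_{k+1}&=w_{2,k},&b^i_{k+1}&=b^{i-1}_k\ \ (i\ge1),&y_{2,k}&=b^N_k+v_{2,k}.\end{aligned}\tag{8}$$
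Omitting the last cells, write $a:=(a^0,\dots,a^{r-1})\in\mathcal P_r$ and $b:=(b^0,\dots,b^{N-1})\in\mathcal P_N$. With $e_1$ the first unit vector, define
$$z=\begin{bmatrix}z^{(1)}\\z^{(2)}\\z^{(3)}\end{bmatrix}:=\begin{bmatrix}\Lambda a^r\\\alpha\Pi b\\a-\beta Rb\end{bmatrix},\qquad \zeta:=z^{(3)}+\frac\theta\Lambda z^{(1)}e_1.\tag{9}$$

The weight $\Lambda$ will be very large, and $\beta\ll\alpha\ll1$. The first output forces the observer to track the first register, which puts the secret into the third output. To cancel it there, the observer must store a copy of amplitude $1/\beta$ in its estimate of $b$. The second output penalizes this copy unless it stays close to $\ker\Pi$. A stable observer can keep it there only if $\Phi$ is satisfiable. The parameter $\theta$ sets the unavoidable leakage through the first output.

**Proposition 4.5.** Fix $r\ge1$ and a rational $\theta\ge0$. Given $\Phi$ and a rational $\eta\in(0,1)$, one can compute in polynomial time positive rationals $\alpha,\beta,\Lambda,\sigma$ such that (8)–(9) satisfies Assumption 2.1, has $J_0\le\eta$, and has the following properties.

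1. If $\Phi$ is satisfiable, some design with $\Xi=0$ has
$$J\le r+\eta,\qquad \mathcal I\le\tfrac12\log(1+\theta^2),\qquad \ell\le1,\tag{10}$$
with $\ell=0$ if $\theta=0$. For every $\Phi$, some linear release has these properties.
2. If $\Phi$ is unsatisfiable, every design with $J\le1/\eta$ has $\ell=r$ and
$$\mathcal I\ge\tfrac12\log(1+\theta^2)-r\log\Bigl(\sqrt{\tfrac J{r+J}}+\eta\Bigr).\tag{11}$$

*Proof.* See Appendix E. ∎

### C. The Cost of the Observer Structure

The unsatisfiable instances also give a lower bound that needs no complexity assumption.

**Corollary 4.6.** Fix $r,\delta,\varepsilon,t$ as above. The inequality $\mathcal E^*(\varepsilon')\le t\,\mathcal E^*_{\rm lin}(\varepsilon)$ holds for all systems if and only if $\varepsilon'\ge\varepsilon^\sharp(t)$.

*Proof.* See Appendix F. ∎

**Remark 4.7.** The hardness does not depend on the discontinuous rank term in (4). If every $q_j$ is replaced by $0$, the constraint becomes a bound on mutual information. The same proofs then give Theorems 3.2 and 4.1 with the threshold $\varepsilon+\frac r2\log(1+1/t)$. ◁

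## V. Numerical Illustration

The table evaluates (6) at $\delta=0.05$ and $\varepsilon=5$, one of the privacy levels simulated in [1].

| | $t=1$ | $t=2$ | $t=10$ | $t\to\infty$ |
|---|---|---|---|---|
| $r=1$ | 5.35 | 5.20 | 5.05 | 5.00 |
| $r=3$ | 8.03 | 7.59 | 7.13 | 6.99 |

For $r=3$, the Kalman gain with budget $8.03$ is always as accurate as the best design with budget $5$. With budget $6.98$, no polynomial-time method can guarantee even $2^n$ times that design's error, unless P = NP.

## VI. Conclusion

For the observer-plus-noise architecture of [1], the budget $\varepsilon^\sharp(t)$ separates the guarantees attainable in polynomial time from those that are NP-hard to attain. The Kalman gain achieves it. Joint design can help on particular plants, but a better worst-case guarantee requires a different architecture or further assumptions.

The hard instances use numbers with polynomially many bits, so we do not claim strong NP-hardness. The threshold for well-conditioned plants, and for plants with one sensor, remains open.

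## Appendix A. Proofs of Lemma 3.1 and Theorem 3.2(1)

For $f\in\mathbb R^r$ and $g\in\mathbb R^s$, the triangle and Cauchy–Schwarz inequalities give
$$\begin{aligned}\|f^\top\zeta-g^\top\hat z\|^2&\le(1+1/t)\bigl(\|f^\top\zeta-g^\top\bar z\|^2+t\|g^\top(\bar z-\hat z)\|^2\bigr)\\&=(1+1/t)\,\|f^\top\zeta-g^\top(\bar z+\xi')\|^2.\end{aligned}$$
Minimizing both sides over $g$ proves Lemma 3.1.

Now let $\hat z$ be an $\varepsilon$-private linear release. If $\ell=0$, then $\mathcal I=0$. Otherwise (4) gives $\mathcal I\le\varepsilon-q_1/2$. In both cases $\mathcal I\le(\varepsilon-q_1/2)_+$.

Let $K_0$ be any stable gain, with noiseless release $\bar z$. By Lemma 3.1,
$$\bigl(K_0,\ t\operatorname{Cov}(\bar z-\hat z)\bigr)\ \text{ has }\ \mathcal I\le\varepsilon^\sharp(t)-\tfrac12q_r.\tag{12}$$

For $K_0=K^{\rm KF}$, we have $\operatorname{Cov}(\bar z)=HQH^\top$ and $\operatorname{Cov}(\zeta,\bar z)=FQH^\top$. By the generalized Schur complement, the matrix inequality in (7) says $Y\preceq\Gamma$. So $\Xi$ is feasible, with some $Y$, exactly when $\mathcal I\le\varepsilon^\sharp(t)-q_r/2$. Since $\ell\le r$, every feasible $\Xi$ gives an $\varepsilon^\sharp(t)$-private design.

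By (12) and (3), the program is feasible and has value at most $t\,\mathcal E^*_{\rm lin}(\varepsilon)$. Its sublevel sets are compact, so the minimum is attained. Finally, $\mathcal E(K^{\rm KF},\Xi)=\operatorname{tr}\Xi$. ∎

## Appendix B. Proof of Theorem 3.2(2)

We use the ellipsoid method in the following form [13, Section 4.3]. Suppose a compact convex set has a polynomial-time membership test, and we are given concentric balls with rational data, one inside the set and one containing it. Then a rational point of the set that minimizes a rational linear function within a given tolerance can be found in polynomial time. (A nearly feasible output is made feasible by moving it slightly toward the center.) Below, $2^{\rm poly}$ denotes a bound whose exponent is a fixed polynomial in the input length.

*(i) An almost optimal gain.* Given a rational $\tau_0>0$, put $\gamma:=\tau_0/(2\operatorname{tr}\Sigma_\infty)$ and $B_K:=[(I-KC)B,\ -KD]$. As in [1, Theorem 4.5], consider the triples $(X,U,Z)$, with $X$ and $Z$ symmetric, such that
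$$\begin{bmatrix}X-H^\top H-\gamma I&\star\\XA-UCA&X\end{bmatrix}\succeq0,\qquad\begin{bmatrix}Z&\star\\ [XB-UCB,\ -UD]&X\end{bmatrix}\succeq0,$$
where $\star$ is determined by symmetry. Here $X\succeq\gamma I$. With $K=X^{-1}U$, the inequalities say
$$X\succeq A_K^\top XA_K+H^\top H+\gamma I,\qquad Z\succeq B_K^\top XB_K.$$
Hence $A_K$ is stable and $J(K,0)\le\operatorname{tr}Z$. Taking $K=K^{\rm KF}$ with equality in both gives a feasible point with $\operatorname{tr}Z=J_0+\gamma\operatorname{tr}P^{\rm KF}\le J_0+\tau_0/2$.

This point has norm at most $2^{\rm poly}$. Indeed, $W:=\sum_i(A^i)^\top A^i$ solves a nonsingular rational linear system, so $|W|\le2^{\rm poly}$. Since $A^\top WA\preceq(1-1/|W|)W$, also $\sum_i|A^i|\le2^{\rm poly}$. For $K=K^{\rm KF}$,
$$\sum_iA_K^iKDD^\top(A_K^iK)^\top\preceq P^{\rm KF}\preceq\Sigma_\infty,$$
so $\sum_i|A_K^iK|^2\le2^{\rm poly}$. The identity $A^i-A_K^i=\sum_{j<i}A_K^jKCA^{i-j}$ and Young's convolution inequality give $\sum_i|A_K^i|^2\le2^{\rm poly}$. This bounds $X$, $U$ and $Z$.

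For an interior point, take $U=0$, $X=A^\top XA+H^\top H+(\gamma+1)I$ and $Z=B_0^\top XB_0+I$. Both block matrices are then positive definite and rational of polynomial size. So a ball of radius $2^{-\rm poly}$ around this point is feasible. The ellipsoid method, applied within a ball of radius $2^{\rm poly}$, yields a rational stable gain $K_0$ with $\mathcal E(K_0,0)\le\tau_0$.

*(ii) The noise.* Fix a rational constant $c>0$ with $\varepsilon^\sharp(t)\le\frac12q_r-\frac12\log c\le\varepsilon'$. Let $\mathcal C$ be the set of $\Xi\succeq0$ for which $(K_0,\Xi)$ has $\det\Gamma\ge c\det\Sigma_\zeta$. All these designs are $\varepsilon'$-private.

The set $\mathcal C$ has a description like (7), so it is closed, convex, and preserved by adding positive semidefinite matrices. Membership is decided exactly by rational linear algebra. Let $\bar z$ be the noiseless release of $K_0$. By (12) with $\hat z=0$, the set contains the unit ball around $t\operatorname{Cov}(\bar z)+I$.

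After truncating the trace, we can therefore minimize $\operatorname{tr}\Xi$ over $\mathcal C$ within $\tau_0$. By (12), (3) and the triangle inequality, the result satisfies
$$\mathcal E(K_0,\Xi)\le t\bigl(\sqrt{\mathcal E^*(\varepsilon)}+\sqrt{\tau_0}\bigr)^2+2\tau_0.$$
Since $\mathcal E^*(\varepsilon)\le\operatorname{tr}(H\Sigma_\infty H^\top)$, a choice of $\tau_0$ of polynomial bit length gives (5). ∎

## Appendix C. Proof of Lemma 4.3

We use two classical facts about a polynomial $\sum_{k=0}^dc_k\mu^k$ with positive coefficients.

- **(H1)** If it is Hurwitz, then $c_{k-1}c_{k+2}\le c_kc_{k+1}$ for $1\le k\le d-2$. This follows from total nonnegativity of the Hurwitz matrix [10].
- **(H2)** If $4c_{k-1}c_{k+2}\le c_kc_{k+1}$ for $1\le k\le d-2$, then it is Hurwitz. This holds even with $2.15$ in place of $4$ [11], [12].

Define the linear bijection $\mathcal M_d$ of $\mathcal P_d$ by
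$$(\mathcal M_dp)(\mu):=(1-\mu)^{d-1}p\Bigl(\frac{1+\mu}{1-\mu}\Bigr).$$
It maps the Schur polynomials of degree $d-1$ onto the Hurwitz polynomials of degree $d-1$. If $p$ is monic of degree $d-1$, then $(\mathcal M_dp)(1)=2^{d-1}$. Also, $\mathcal M_N(u\psi)=\mathcal M_r(u)\,\mathcal M_{N-r+1}(\psi)$ for $u\in\mathcal P_r$ and $\psi\in\mathcal P_{N-r+1}$.

*(i) Construction.* Let each clause have exactly three literals. Introduce a real vector $\omega$ with a coordinate $\omega_0$ and one coordinate $\omega_i$ per Boolean variable. Assign the linear form $\omega_i$ to the $i$th variable and $65\omega_0-\omega_i$ to its negation. Assign to each clause the form
$$Z:=\tfrac12\bigl(\text{sum of its three literal forms}-64\omega_0\bigr).$$
Make a list of forms by concatenating:

- $r$ copies of $\omega_0$;
- for each variable, $(\omega_i,\ \omega_0,\ \omega_0,\ 65\omega_0-\omega_i,\ \omega_0,\ \omega_0,\ \omega_0)$;
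- for each clause, $(Z,\ \omega_0,\ \omega_0,\ \omega_0)$.

Let $T$ be the length of the list, and let $U_0,U_1,\dots$ be its periodic extension. Set $N:=2r+2Tr^2(r+5)$ and
$$\Psi_\omega(\mu):=\sum_{k=0}^{N-r}4^{-k^2}U_k(\omega)\mu^k,\qquad \mathcal V:=\Bigl\{\sum_{j=0}^{r-1}\mu^j\Psi_{\omega^{(j)}}\Bigr\}\subset\mathcal P_N,$$
where the vectors $\omega^{(j)}$ are arbitrary. With $P_\perp$ the orthogonal projector onto $\mathcal V^\perp$, define $\Pi:=4^{2N^2}P_\perp\mathcal M_N$.

To define $Rp$, divide $\mathcal M_Np$ by $\sum_{k<r}4^{-k^2}\mu^k$ as a power series modulo $\mu^r$, and apply $\mathcal M_r^{-1}$. Both maps are rational and computable in polynomial time.

*(ii) The satisfiable case.* Fix a satisfying assignment. Set $\omega_0=1$, and set $\omega_i=64$ for true variables and $\omega_i=1$ for false ones. Every form then lies in $[1,64]$.

Among two positions at distance three, one carries $\omega_0$, unless they carry the two literals of one variable. Hence $U_{k-1}U_{k+2}\le64$, and the coefficients of $\Psi_\omega$ satisfy
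$$\frac{c_kc_{k+1}}{c_{k-1}c_{k+2}}=256\,\frac{U_kU_{k+1}}{U_{k-1}U_{k+2}}\ge4.$$
By (H2), $\psi:=\mathcal M_{N-r+1}^{-1}\Psi_\omega$ is Schur of degree $N-r$. Since $\mathcal M_N(u\psi)=\mathcal M_r(u)\Psi_\omega\in\mathcal V$, we have $\Pi(u\psi)=0$. Since $U_0=\dots=U_{r-1}=1$, we have $R(u\psi)=u$.

*(iii) Isolating one summand.* Suppose $p$ is real, monic and Schur of degree $N-1$, with $|\Pi p|<1$. We show that $\Phi$ is satisfiable.

The coefficients $c_k$ of the Hurwitz polynomial $\mathcal M_Np$ are positive and sum to $2^{N-1}$. They are within $4^{-2N^2}$ of the coefficients of some $\sum_j\mu^j\Psi_{\omega^{(j)}}$. Put
$$Y_j:=\max_k|U_k(\omega^{(j)})|,\qquad m_j(k):=4^{-(k-j)^2}Y_j.$$
Some $c_k$ is at least $2^{N-1}/N\ge r+1$, so $\max_jY_j\ge1$. Thus $\max_jm_j(k)\ge4^{-N^2}$ for $0\le k<N$.

For $j\ne j'$ with $Y_jY_{j'}>0$, the function $\log_{16}(m_j(k)/m_{j'}(k))$ is affine in $k$ with slope $j-j'$. Call $k$ *tied* if one of these functions has absolute value at most $r+4$ at $k$. Each unordered pair ties at most $2r+9$ integers, so fewer than $r^2(r+5)$ integers are tied.

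The range $r\le k<N-r$ splits into $r^2(r+5)$ intervals of length $2T$. One of them has no tied integer. The slopes are smaller than $r$ in absolute value, so none of the functions changes sign on this interval. Hence a single index $j$ satisfies $m_{j'}(k)\le16^{-r-4}m_j(k)$ throughout it, for all $j'\ne j$.

Set $\omega:=\omega^{(j)}/Y_j$ and $f_k:=c_k/m_j(k)>0$. On the interval,
$$|f_k-U_{k-j}(\omega)|\le r16^{-r-4}+4^{-N^2}<10^{-5},\tag{13}$$
and (H1) gives
$$f_{k-1}f_{k+2}\le256f_kf_{k+1}.\tag{14}$$

*(iv) Decoding.* The interval covers a complete copy of the list. By (13), every form is at least $-10^{-5}$ at $\omega$. By the normalization, some form therefore equals $1$.

The two literal forms of a variable sum to $65\omega_0$, so each is at most $65\omega_0+10^{-5}$. Each clause form is then at most $65.5\,\omega_0+1.5\cdot10^{-5}$. It follows that $\omega_0\ge1/66$. Divide $\omega$ and the $f_k$ by $\omega_0$. Now $\omega_0=1$, inequality (14) is unchanged, and the error in (13) is below $10^{-3}$.

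By (14), the values of $f$ at the two literals of a variable have product at most $256(1.001)^2<257$. So one of the two literal forms is less than $17$. Declare that literal false. A clause with three false literals would have $Z<(51-64)/2$, contradicting $Z\ge-10^{-3}$. Hence $\Phi$ is satisfiable. ∎

## Appendix D. Proof of Lemma 4.4

Allow complex coefficients, and let $|\cdot|_1$ be the sum of their moduli. Assume $g\ne0$, and put $\vartheta:=2^{-N-1}/(\rho N)$.

Let $\lambda_1,\dots,\lambda_N$ be the roots of $\chi$. Define $g_0:=g$ and $g_j:=(S_\chi-\lambda_j)g_{j-1}$, so that $g_N=0$. Let $j$ be the first index with $|g_j|_1\le\vartheta|g_{j-1}|_1$, and put $h:=g_{j-1}$. Then $|h|_1\ge\vartheta^N|g|_1$.

Let $c$ be the coefficient of $\lambda^{N-1}$ in $h$, and let $p:=\chi/(\lambda-\lambda_j)$. As polynomials,
$$g_j=(\lambda-\lambda_j)h-c\chi=(\lambda-\lambda_j)(h-cp).$$
Since $|\lambda_j|<1$, synthetic division bounds each coefficient of $h-cp$ by $|g_j|_1$. Thus $|h-cp|_1\le N\vartheta|h|_1\le|h|_1/2$. As $|p|_1\le2^{N-1}$, we get $|c|\ge2^{-N}|h|_1$.

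The coefficientwise real part of $p$ is monic and Schur. This is clear if $\lambda_j$ is real. Otherwise $p=(\lambda-\bar\lambda_j)\chi_1$ with $\chi_1$ real and Schur, and the real part is $(\lambda-\operatorname{Re}\lambda_j)\chi_1$. Lemma 4.3(2) therefore gives $|\Pi p|\ge1$, and
$$|\Pi h|\ge|c|-\rho N\vartheta|h|_1\ge2^{-N-1}|h|_1.$$

Finally, $h=u(S_\chi)g$ for a polynomial $u$ with $\deg u<N$ and $|u|_1\le2^{N-1}$. Hence $\max_{i<N}|\Pi S_\chi^ig|\ge4^{-N}\vartheta^N|g|_1\ge|g|/\Omega$. ∎

## Appendix E. Proof of Proposition 4.5

*(i) Observer equations.* The matrix $A$ in (8) is nilpotent, and each register is controllable from its input. Also $DD^\top=\operatorname{diag}(\sigma^2,1)$, and $F$ acts as the identity on $a$. So Assumption 2.1 holds, and $F=LH$ by (9).

The sequence $y_k$ is white with covariance $\operatorname{diag}(1+\sigma^2,2)$. The vector $b_k$ has not yet reached the sensor, so it is independent of $y_k,y_{k-1},\dots$.

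For any gain, the residual in (2) is $\nu_k=(y_{1,k},\ y_{2,k}-\hat b^{N-1}_{k-1})$. Let $\kappa_i^\top$ be the row of $K$ for $a^i$. Let $g_1,g_2\in\mathcal P_N$ be the two columns of the block of $K$ for $b$, and set $\chi:=\lambda^N+g_2$. With $\hat a^{-1}:=0$,
$$\hat a^i_k=\hat a^{i-1}_{k-1}+\kappa_i^\top\nu_k,\qquad \hat b_k=S_\chi\hat b_{k-1}+g_1y_{1,k}+g_2y_{2,k}.\tag{15}$$
The matrix $A_K$ is block triangular, with diagonal blocks $S_\chi$ and a nilpotent matrix. So it is stable exactly when $\chi$ is Schur.

*(ii) Parameters.* When $\Phi$ is satisfiable, let $\chi_\psi$ be the monic scalar multiple of $\lambda^r\psi$. Let $\tilde b$ be the stationary solution of the second equation in (15) with $\chi=\chi_\psi$ and $g_1=0$. Its covariance solves a nonsingular rational Lyapunov equation of size polynomial in that of $\Phi$.

Hence, from the size of $\Phi$ alone, we can compute an integer $G\ge N$ of polynomial bit length such that $\|b-\tilde b\|\le G$ whenever $\Phi$ is satisfiable. Define, in order,
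$$\eta_0:=\frac\eta{5(r+\theta+1)},\qquad\alpha:=\frac{\eta_0}{\rho G},\qquad M:=\frac{N\Omega}{\alpha\eta},$$
$$\beta:=\frac{\eta_0}{\rho M},\qquad\Lambda:=\frac{r(M+3)^r}{\eta\eta_0},\qquad\sigma:=\frac{\eta_0}\Lambda.$$
These numbers have polynomial bit length, and $M\ge G$. In particular, $\|\alpha\Pi b\|\le\eta_0$, $\|\beta Rb\|\le\eta_0$ and $\sigma\le\eta_0/r$.

The gain whose only nonzero row is $\kappa_0^\top=(1,0)$ gives $\hat a^i_k=y_{1,k-i}$ and $\hat b=0$. Its error is at most $4\eta_0^2$, so $J_0\le\eta$.

*(iii) Proof of part 1.* Modify this gain by taking $\chi=\chi_\psi$ and $g_1=\psi/\beta$. Then $S_\chi^i\psi=\lambda^i\psi$ for $i<r$, and $S_\chi^r\psi=0$. So (15) gives $\hat b=\beta^{-1}\hat a\,\psi+\tilde b$, where $\hat a\,\psi$ is a product of polynomials. By Lemma 4.3(1), the noiseless release is
$$\hat z_k=\bigl(\Lambda y_{1,k-r},\ \alpha\Pi\tilde b_k,\ -\beta R\tilde b_k\bigr).\tag{16}$$
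Its error is
$$J=\Lambda^2\sigma^2+\|\alpha\Pi(b-\tilde b)\|^2+r+\|\beta R(b-\tilde b)\|^2\le r+3\eta_0^2\le r+\eta.$$

The vector $z^{(3)}$ is independent of the pair $(a^r,\hat z)$, and its covariance $\Sigma_3$ satisfies $\Sigma_3\succeq I$. Since $\zeta=z^{(3)}+\theta a^re_1$, we have $\ell\le1$, with $\ell=0$ if $\theta=0$. Moreover, $\Gamma\succeq\Sigma_3$ and $\Sigma_\zeta=\Sigma_3+\theta^2e_1e_1^\top$. Thus
$$\det\Sigma_\zeta/\det\Gamma\le1+\theta^2e_1^\top\Sigma_3^{-1}e_1\le1+\theta^2,$$
which proves (10). For arbitrary $\Phi$, the same computation applies to the linear release obtained by setting $\tilde b=0$ in (16).

*(iv) Every accurate observer tracks $a$.* Let $\Phi$ be unsatisfiable, and take any design with $J\le1/\eta$. Then $\sqrt J\le1/\eta$ and $J=\|H(x-\hat x)\|^2+\operatorname{tr}\Xi$.

As $b$ and $\hat b$ are independent, $\alpha\|\Pi\hat b\|\le1/\eta$. Apply Lemma 4.4 to each $S_\chi^ig_j$ and sum the squares. Since $y_1$ and $y_2$ are independent and white,
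$$\|\hat b\|^2=\sum_{j=1,2}\operatorname{Var}(y_j)\sum_{i\ge0}|S_\chi^ig_j|^2\le N\Omega^2\|\Pi\hat b\|^2\le M^2.$$
Hence $\|\beta R\hat b\|\le\eta_0$ and $\|\nu\|\le M+2$.

Put $d^i_k:=\hat a^i_k-y_{1,k-i}$. The first output gives $\|d^r\|\le1/(\eta\Lambda)+\sigma\le2/(\eta\Lambda)$. For $i\ge1$,
$$d^i_k=d^{i-1}_{k-1}+\kappa_i^\top\nu_k.$$
The right side is $\kappa_i^\top y_k$ plus a function of earlier measurements. Since $y_k$ is independent of those and has covariance at least $I$, we get $|\kappa_i|\le\|d^i\|$. By stationarity, $\|d^{i-1}\|\le(M+3)\|d^i\|$.

It follows that $\|d^i\|\le2\eta_0/r$ for all $i$, so $\|\hat a-a\|\le3\eta_0$. Writing $\xi^{(3)}$ for the third block of the release noise, we obtain
$$\hat z^{(3)}=a+\xi^{(3)}+\Delta,\qquad\|\Delta\|\le4\eta_0.\tag{17}$$
The error bound also gives $\|\Lambda^{-1}\hat z^{(1)}-a^r\|\le1/(\eta\Lambda)\le\eta_0$.

*(v) Proof of part 2.* By (17), $\operatorname{Cov}(\zeta,\hat z^{(3)})=I_r+\operatorname{Cov}(\zeta,\Delta)$. The last term has norm at most $\|\zeta\|\,\|\Delta\|\le4\eta_0(r+\theta+1)<1$. Hence $\ell=r$.

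Let $\bar t:=J/r$, and estimate the secret by
$$\tilde\zeta:=\frac{\hat z^{(3)}}{1+\bar t}+\frac\theta\Lambda\hat z^{(1)}e_1.$$
Then $\zeta-\tilde\zeta$ differs from $(\bar t\,a-\xi^{(3)})/(1+\bar t)$ by at most $(5+\theta)\eta_0\le\eta$ in the norm $\|\cdot\|$. Since $\xi^{(3)}$ is independent of $a$ and $\|\xi^{(3)}\|^2\le J=r\bar t$,
$$\Bigl\|\frac{\bar t\,a-\xi^{(3)}}{1+\bar t}\Bigr\|^2\le\frac{r\bar t^{\,2}+r\bar t}{(1+\bar t)^2}=\frac{rJ}{r+J}.$$
The arithmetic–geometric mean inequality now gives
$$(\det\Gamma)^{1/r}\le\frac{\operatorname{tr}\Gamma}r\le\frac{\|\zeta-\tilde\zeta\|^2}r\le\Bigl(\sqrt{\tfrac J{r+J}}+\eta\Bigr)^2.$$
Together with $\det\Sigma_\zeta\ge1+\theta^2$, this proves (11). ∎

## Appendix F. Proofs of Theorem 4.1 and Corollaries 4.2 and 4.6

*Theorem 4.1.* Since $\varepsilon'<\varepsilon^\sharp(t)$, we can fix rationals $\theta\ge0$ and $\eta\in(0,1)$ such that
$$\tfrac12\log(1+\theta^2)\le(\varepsilon-\tfrac12q_1)_+,\qquad \bar J:=t(r+\eta)+2\eta\le1/\eta,\tag{18}$$
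$$\tfrac12q_r+\tfrac12\log(1+\theta^2)-r\log\Bigl(\sqrt{\tfrac{\bar J}{r+\bar J}}+\eta\Bigr)>\varepsilon'.\tag{19}$$
Indeed, the left side of (19) tends to $\varepsilon^\sharp(t)$ as $\eta\to0$ and the first inequality in (18) approaches equality.

Given $\Phi$, build the system of Proposition 4.5 and run the algorithm with $\tau=\eta$.

If $\Phi$ is satisfiable, the design in (10) is $\varepsilon$-private. For $\theta=0$ it leaks nothing, and for $\theta>0$ this follows from (4) and (18). Hence $\mathcal E^*(\varepsilon)\le J^*(\varepsilon)\le r+\eta$. Since $J_0\le\eta$, the returned design has $J\le\bar J$ under either form of the guarantee.

If $\Phi$ is unsatisfiable, then (4), (11) and (19) show that every $\varepsilon'$-private design has $J>\bar J$.

The error of the returned rational design can be computed exactly from a Lyapunov equation. Comparing it with $\bar J$ decides 3-SAT in polynomial time. ∎

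*Corollary 4.2.* Part 1 follows from Theorem 4.1, because $\varepsilon^\sharp(\infty)<\varepsilon^\sharp(t)$ for every $t$.

For part 2, fix a rational $\theta$ satisfying the first inequality in (18), and a rational $\eta_1\in(0,1)$, such that
$$\tfrac12q_r+\tfrac12\log(1+\theta^2)-r\log(1+\eta_1)>\varepsilon'.$$
The state dimension $n=N+r+2$ does not depend on $\eta$. So we may take $\eta:=\min\{\eta_1,\ 2^{-n^c}/(r+1)\}$, which has polynomial bit length. If $\Phi$ is satisfiable, the algorithm returns a design with $J\le2^{n^c}(r+\eta)\le1/\eta$. If not, Proposition 4.5(2) shows that every $\varepsilon'$-private design has $J>1/\eta$. This again decides 3-SAT. ∎

*Corollary 4.6.* Sufficiency is Theorem 3.2(1). For $\varepsilon'<\varepsilon^\sharp(t)$, take $\theta$ and $\eta$ as in (18)–(19), and take any unsatisfiable $\Phi$. The linear release in Proposition 4.5(1) gives $\mathcal E^*_{\rm lin}(\varepsilon)\le r+\eta$. Every $\varepsilon'$-private design has $J>\bar J$, so $\mathcal E^*(\varepsilon')\ge\bar J-\eta>t(r+\eta)$. ∎
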